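# Counting the Fair Raters: Short Proofs of Two Guarantees for Online Reputation Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dellarocas (2004) proposed median filtering and frequency filtering as defenses against unfair online ratings, and established a guarantee for each. This paper gives short, self-contained proofs of both. Let δ < 1/2 be the proportion of unfair raters. If fair ratings are independent and normal with standard deviation σ, the worst-case expected bias of the median tends to σΦ⁻¹(1/(2(1−δ))). The proof needs one count and Chebyshev's inequality, and it also bounds the error. If a large population has uniformly distributed fair rating frequencies and the filter is set to the true value of δ, the worst-case share of unfair ratings after frequency filtering lies between δ/(1−δ) and 2δ. The proof compares the surviving raters with the cutoff and involves no optimization.

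## INTRODUCTION

An online marketplace that publishes reputations gives its members a reason to manipulate them. Conspirators can submit extreme ratings, and they can submit ratings unusually often. Dellarocas (2000, 2004) studied mechanisms against such behavior. The 2004 chapter answers extreme ratings by publishing the median, and frequent ratings by ignoring the most active raters. Its mathematical content is two propositions, one for each mechanism. Since its conclusions rest on both, I prove both.

The larger simplification concerns frequency filtering, for which the chapter's proof is the only earlier one I know. That proof parametrizes the attack, solves for the cutoff, computes an inflation factor, determines the signs of two partial derivatives, and takes two limits at the resulting equilibrium. All of these steps can be dropped, because the cutoff cancels from a simple comparison of fair and unfair traffic. Bounding an adversary's weight by means of a cap is a familiar idea. For example, Portnoy, Tirosh, and Hendler (2020) truncate client weights in federated learning.

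The median has a longer history. Its limiting bias under contamination is due to Huber (1964). The chapter derives that bias by identifying the median with an order statistic and citing asymptotic normality (Cadwell, 1952). Order statistics also underlie recent analyses of the median under adversarial replacement of data (Hammami, 2026; Iverson, Kamath, Mouzakis, & Smith, 2026). I use instead the classical device of turning a statement about a quantile into one about a binomial count (see Serfling, 1980, Section 2.3). Neither the constant nor the device is new. The gain is that one integrated Chebyshev bound gives convergence of the *expected* bias directly. It requires no limit theorem for order statistics and no separate passage from distributions to expectations.

The next section describes the setting, and the one after it states the guarantees. Complete proofs appear in the Appendix.

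## UNFAIR RATINGS IN ONLINE REPUTATION SYSTEMS

### Unfair Rating Values

A seller's reputation is estimated from n ratings. Of these, m = (1−δ)n are fair, and are independent normal variables with mean μ and standard deviation σ > 0. The remaining δn are arbitrary and may be chosen with knowledge of the fair ones. The estimate is the sample median, taken as the average of the two middle ratings when n is even.

Let M be the supremum of this median over all choices of unfair ratings. The maximum bias is

$$B_{\max}=M-\mu .$$

Measuring bias from the median of the fair ratings alone would give the same expectation, since that median has mean μ by symmetry. Attempts to lower a reputation are handled by reversing signs.

### Unfair Rating Frequencies

For frequencies I use the large-population model of the chapter's proof, in which groups of buyers are measured by their *mass*, or proportion of the population.

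- Fair buyers have mass 1−δ. Their rating frequencies are uniform on [a, b], where 0 ≤ a < b.
- Unfair buyers have mass δ. They may distribute their frequencies over [0, ∞) in any way.
- The time window is short, so a group's expected number of ratings is proportional to its *traffic*, which is its mass times its mean frequency.

As in the chapter's calculation, the raters consulted for an estimate are taken to be representative of this population.

The marketplace chooses a conservative estimate D ≥ δ of the unfair proportion. The *cutoff* c is the least frequency such that a mass of at least 1−D rates at frequency c or lower. These buyers *survive*, including any who are tied at c, and all others are ignored. If U and V denote the traffic of the unfair and fair survivors, the share of unfair ratings after filtering is

$$\delta'=\frac{U}{U+V}.$$

Write δ′_max for its supremum over all unfair strategies.

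## GUARANTEES FOR THE IMMUNIZATION MECHANISMS

### Bounding the Bias Under Median Filtering

The median cannot be pushed above a level x once the fair ratings at or below x make up more than half of all ratings. Their expected share is (1−δ)Φ((x−μ)/σ), where Φ is the standard normal distribution function. The limiting bias is found where this share equals one half.

**Proposition 1:** *Let 0 ≤ δ < 1/2, and let the fair ratings be independent and normal as above. There is a constant C, depending only on δ, such that*

$$E\left|B_{\max}-\sigma\,\Phi^{-1}\!\left(\frac{1}{2(1-\delta)}\right)\right|\le \frac{C\sigma}{\sqrt n}. \tag{1}$$

*In particular, as n → ∞ with δ fixed,*

$$E[B_{\max}]\longrightarrow\sigma\,\Phi^{-1}\!\left(\frac{1}{2(1-\delta)}\right). \tag{2}$$

**Proof:** See Appendix.

Statement (2) is the chapter's Proposition 1.

The bias B_max can actually be achieved. The median is nondecreasing in each rating and the fair raters are a majority, so it suffices to rate above every fair rating. Attackers who cannot see the fair ratings may all submit a constant R. By monotone convergence, their expected bias tends to E[B_max] as R → ∞.

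### Bounding the Unfair Share Under Frequency Filtering

Suppose that D = δ. A mass of at least 1−δ survives, so a mass of at least 1−2δ is both fair and surviving. On average these buyers rate at least half as often as the cutoff allows. Fair traffic is therefore at least (1/2−δ)c, while unfair traffic is at most δc. Whatever the value of c, the unfair share is at most δ/(1/2) = 2δ. The same reasoning applies to larger D.

**Proposition 2:** *In the large-population model with uniformly distributed fair frequencies, let 0 ≤ δ ≤ D < 1−δ. Then*

$$\frac{\delta}{1-D}\le\delta'_{\max}\le\frac{2\delta}{1-D+\delta}. \tag{3}$$

*In particular, for δ < 1/2 and D = δ,*

$$\frac{\delta}{1-\delta}\le\delta'_{\max}\le 2\delta. \tag{4}$$

**Proof:** See Appendix.

Statement (4) is the chapter's Proposition 2. The chapter's proof derives it at equilibrium, where the marketplace sets D = δ and the attackers respond optimally. This reading is necessary for the lower bound, since silent attackers would produce δ′ = 0. The upper bound holds against every strategy.

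The proof of (3) does not need to identify the equilibrium. For completeness, a remark in the Appendix recovers it and shows that both bounds are sharp. A second remark treats finite populations.

## CONCLUSIONS AND MANAGERIAL IMPLICATIONS

Both guarantees follow from counting the fair raters who lie below a threshold. Figure 1 compares these arguments with the original ones.

*Figure 1. Ingredients of the Proofs*

| Guarantee | Dellarocas (2004) | This paper |
|---|---|---|
| Median filtering | Worst attack, reduction to an order statistic, cited asymptotic normality | One binomial count and Chebyshev's inequality, integrated over the threshold |
| Frequency filtering | Cutoff equation, inflation formula, two derivatives, equilibrium, two limits | Two traffic bounds in which the cutoff cancels, and one explicit attack |

The proofs suggest two lessons for marketplace managers.

- The factor of two arises because the average fair survivor rates at least half as often as the cutoff allows. This is the property to check against observed frequencies. It can fail when most fair buyers rate very rarely.
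- Overestimating the number of attackers has a cost. With δ = 0.05, D = 0.1 and a = 0, the upper bound in (3) is attained and equals 2/19, slightly more than 2δ.

The chapter also examines lognormal frequencies numerically. That case is outside its two propositions, and I make no claim about it.

## APPENDIX

### Proof of Proposition 1

Rescale so that μ = 0 and σ = 1. Put q = 1/(2(1−δ)) and t = Φ⁻¹(q), so that mq = n/2. Let N(x) be the number of fair ratings at or below x. It is binomial with parameters m and Φ(x).

If N(x) > n/2, a majority of all ratings are at or below x whatever the attackers do, so M ≤ x. If N(x) < n/2, the attackers create a majority above x by rating above x, so M > x. Hence

$$t<x<M\ \Rightarrow\ N(x)\le mq<m\Phi(x),\qquad M<x<t\ \Rightarrow\ N(x)\ge mq>m\Phi(x).$$

In either case N(x) differs from its mean by at least m|Φ(x)−q|. For x ≠ t, Chebyshev's inequality gives

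$$\Pr[x\text{ lies strictly between }M\text{ and }t]\le\frac{\Phi(x)(1-\Phi(x))}{m(\Phi(x)-q)^2}\le\frac{K^2}{m(x-t)^2}.$$

Here K² is the supremum of (x−t)²Φ(x)(1−Φ(x))/(Φ(x)−q)², which depends only on δ. It is finite because this function is continuous away from t, has a finite limit at t since Φ′(t) > 0, and tends to zero at ±∞.

The set of points between M and t has length |M−t|. Integrating over x therefore yields

$$E|M-t|\le\int_{-\infty}^{\infty}\min\left\{1,\frac{K^2}{m(x-t)^2}\right\}dx=\frac{4K}{\sqrt m}.$$

Since m > n/2, this proves (1) with C = 4√2·K, and (2) follows. QED

### Proof of Proposition 2

Put r = 1−D−δ > 0.

*Upper bound.* The survivors have mass at least 1−D, so the fair survivors have mass at least r. In particular c > a. Also c ≤ b, because the fair buyers alone have mass 1−δ ≥ 1−D. The frequencies of the fair survivors are thus uniform on [a, c], with mean (a+c)/2 ≥ c/2. No survivor has frequency above c. Therefore V ≥ rc/2 and U ≤ δc, which gives

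$$\delta'\le\frac{\delta c}{\delta c+rc/2}=\frac{2\delta}{1-D+\delta}.$$

*Lower bound.* Let c₀ be the frequency below which the fair buyers have mass exactly r, and let every unfair buyer rate at frequency c₀. The mass at or below a frequency first reaches r+δ = 1−D at c₀, so c₀ is the cutoff. Now U = δc₀ and V ≤ rc₀, which gives

$$\delta'\ge\frac{\delta}{\delta+r}=\frac{\delta}{1-D}.\qquad\text{QED}$$

### Two Remarks on Proposition 2

Neither remark is needed for the proofs above. Both assume δ > 0.

*Equilibrium and sharpness.* Every strategy has c₀ ≤ c ≤ b and U/c ≤ δ. Moreover,

$$\frac Vc=\frac{1-\delta}{2(b-a)}\left(c-\frac{a^2}{c}\right)$$

is increasing in c. The attack used for the lower bound has c = c₀ and U/c = δ, so it is optimal. Thus

$$\delta'_{\max}=\frac{2\delta}{2\delta+r(1+a/c_0)}.$$

Raising D lowers c₀, and hence lowers V/c under this attack. So D = δ is the marketplace's best choice in the range δ ≤ D < 1−δ. The upper bound in (3) is attained at a = 0, and the lower bound is approached as a → b.

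*Finite populations.* Take n buyers, with δn and Dn integers and with independent uniform fair frequencies. The cutoff is the (1−D)n-th smallest frequency, and masses are proportions of n. The lower bound in (3) holds almost surely, by taking c₀ to be the rn-th smallest fair frequency.

For the upper bound, let Hₙ(x) be the mass of fair buyers with frequency at most x. Put H(x) = E[Hₙ(x)] and η = supₓ|Hₙ(x)−H(x)|. As before, c ≤ b and Hₙ(c) ≥ r. The function H is convex on [0, b] and H(0) = 0, so its integral over [0, c] is at most cH(c)/2. Consequently

$$V=cH_n(c)-\int_0^cH_n(x)\,dx\ \ge\ cH_n(c)-\frac c2\bigl(H_n(c)+\eta\bigr)-c\eta\ \ge\ \frac c2\,(r-3\eta).$$

Whenever 3η < r, every strategy therefore satisfies δ′ ≤ 2δ/(1−D+δ−3η), even if it is chosen after observing the fair frequencies. By the Glivenko–Cantelli theorem, empirical distribution functions of independent, identically distributed samples converge uniformly almost surely. Hence η → 0, and the upper bound in (3) is recovered as n → ∞.
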